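# HOW MANY PREDICTORS DOES THE LASSO FOR COX'S MODEL SELECT AT THE END OF ITS SOLUTION PATH?

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu (2012) traced the LASSO and elastic net paths of Cox's proportional hazards model by ordinary differential equations. When the $p$ predictors outnumber the $n$ subjects, the LASSO path escapes to infinity, and it is known to use at most $n$ predictors. We ask for the number $N$ that it ends with. For Gaussian predictors with $p/n\to\kappa>1$ and a sparse true model, there are three regimes. With no censoring and no signal, $n-1-N$ has an explicit Poisson limit, and the fitted risk scores are equally spaced apart from that many gaps. With no censoring and any fixed signal, $n-1-N$ has exact order $n^{1/3}$. With censoring, $N$ exceeds the number of failures and falls short of the sample size, in both cases by order $n$. The main tool compares the end of the path with an isotonic regression and loses only a polynomial factor in probability.

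**Key words and phrases:** Cox's proportional hazards model; elastic net; isotonic regression; Kac–Rice formula; LASSO; solution path.

## 1. Introduction

A failure time $T$ is commonly related to a covariate vector $x\in\mathbb R^p$ through the model of Cox (1972), in which the hazard at time $t$ is

$$h(t\mid x)=h_0(t)\exp(x^T\beta^*).\tag{1.1}$$

Tibshirani (1997) obtained sparse estimates of $\beta^*$ by adding the LASSO penalty to the negative log partial likelihood. Park and Hastie (2007) followed these estimates numerically as the penalty decreases. Wu (2012) extended the least angle regression of Efron et al. (2004) to this model, and described the exact LASSO and elastic net paths, called CoxLASSO and CoxEN, by differential equations.

When the unpenalized estimate exists, the CoxLASSO path stops there. Wu's reason for adding a ridge term is the case $p>n$, where the LASSO is limited to $n$ predictors; see also Tibshirani (2013). In this case there is no unpenalized estimate, and the bound does not say how large the final model is. For centered least squares the final size is generically $n-1$, because $n-1$ linear equations must be solved. The partial likelihood only asks that the risk scores be correctly ordered. One might therefore expect a smaller model, perhaps limited by the number of failures.

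We determine the order of the shortfall $n-1-N$, where $N$ is the size of the final model. It is bounded in probability, of order $n^{1/3}$, or of order $n$, depending on whether signal and censoring are present. In the first case we find its limiting distribution.

Previously, Rosset, Zhu, and Hastie (2004) showed that penalized classification paths approach a maximum margin direction, and our first step adapts their argument. Liang and Sur (2022) and Li and Wei (2021) gave first-order asymptotics for minimum one-norm classifiers and interpolators. Hsu, Muthukumar, and Xu (2021) and Ardeshir, Sanford, and Hsu (2021) studied when all margin constraints of a classifier are tight. For Cox's model, Zhang, Zhou, and Ye (2022) related the existence of the unpenalized estimate to projection onto the order cone used below.

The first-order results rest on the Gaussian min-max theorem (Thrampoulidis, Oymak, and Hassibi (2015)) or on message passing. At first order, a shortfall of $O(1)$ cannot be told from one of $n^{1/3}$. We use the Kac–Rice formula instead. Asgari, Montanari, and Saeed (2025) applied it to smooth empirical risks and obtained bounds up to factors $e^{o(n)}$. For our linear program we obtain a bound up to a power of $n$, and it is this precision that reveals the cube root.

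Section 2 identifies the end of the path and states the theorems. Section 3 develops the comparison with isotonic regression. Section 4 has examples, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2. The End of the CoxLASSO Path

The data are $(x_i,Y_i,\delta_i)$, $i=1,\dots,n$, where $Y_i$ is the observed time and $\delta_i=1$ marks a failure. Failure times are distinct. We label subjects by increasing $Y_i$, putting a failure before any censoring at the same time. Let $X$ have rows $x_i^T$, let $\mathcal E$ be the set of failures, and let $d=|\mathcal E|$. The negative log partial likelihood is

$$L(\beta)=\sum_{i\in\mathcal E}\log\sum_{j\ge i}\exp\{(x_j-x_i)^T\beta\}.$$

For $\lambda>0$ and $\gamma\ge0$, let $\beta(\lambda,\gamma)$ be any minimizer of

$$L(\beta)+\frac\gamma2\|\beta\|^2+\lambda\|\beta\|_1,\tag{2.1}$$

where $\|\cdot\|$ is the Euclidean norm. The CoxLASSO path has $\gamma=0$, and Wu's path index is $-\lambda$.

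### 2.1. The final model

If some failure precedes subject $j$, let $\pi(j)$ be the last such failure, and call $(\pi(j),j)$ an *edge*. The failures thus form a chain, with censored subjects attached as leaves. We assume that there is at least one edge. Define the matrix $D$ by $(D\zeta)_j=\zeta_{\pi(j)}-\zeta_j$. It has at most $n-1$ rows, and they are linearly independent. Put $K=\{\zeta:D\zeta\ge\mathbf 1\}$ and consider

$$\min\|\beta\|_1\quad\text{subject to}\quad X\beta\in K.\tag{2.2}$$

An edge is *tight* if its constraint holds with equality at the solution, and *slack* otherwise.

**Theorem 1.** *Let $p\ge n-1$. For almost every $X$ and every outcome, (2.2) has a unique solution $\bar\beta$, and its number $N$ of nonzero components equals the number of tight edges. If $\lambda\to0$ and $\gamma\log(1/\lambda)/\lambda\to0$, then $\beta(\lambda,\gamma)/\log(1/\lambda)\to\bar\beta$, and eventually $\beta(\lambda,\gamma)$ has exactly the support and signs of $\bar\beta$.*

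Thus the CoxLASSO path has a last piece, on which $N\le n-1$ predictors are active. The elastic net selects the same model when its ridge term is small enough.

### 2.2. The size of the final model

We use the following sampling model.

(M) Before labelling, the subjects are independent and identically distributed, with $x\sim N(0,I_p)$ and $p/n\to\kappa\in(1,\infty)$. Failure times follow (1.1), where $h_0$ is fixed, positive and locally integrable, and $\int_0^\infty h_0=\infty$. For a fixed $q\ge1$, the first $q$ components of $\beta^*$ are fixed and the others are zero. The censoring time $T^c\in(0,\infty]$ has a fixed distribution and is independent of $(x,T)$.

Write $\phi$ and $\Phi$ for the standard normal density and distribution function. For $\xi\sim N(0,1)$, put $M_0(r)=\Pr(|\xi|>r)$ and $M_k(r)=E(|\xi|-r)_+^k$ for $k=1,2$. Define $r_\kappa$ by $M_0(r_\kappa)=1/\kappa$, and set

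$$\omega=\left\{\frac{3r_\kappa M_1(r_\kappa)}{M_2(r_\kappa)}\right\}^{1/2},\qquad \nu=2\sum_{k=1}^\infty\frac{\Phi(-\omega\sqrt k)}{k}.\tag{2.3}$$

Throughout, $c$ and $C$ are positive constants that do not depend on $n$ and may change from line to line. We abbreviate "with probability tending to one" to "whp".

**Theorem 2.** *Assume* (M).

(a) *If there is no censoring and $\beta^*=0$, then $n-1-N$ converges in distribution to* Poisson$(\nu)$. *All slack edges lie within $O_P(1)$ places of the first or the last failure.*

(b) *If there is no censoring and $\beta^*\ne0$, then whp*
$$cn^{1/3}\le n-1-N\le Cn^{1/3}.$$

(c) *If $\Pr(T^c<\infty)>0$, then, with or without signal, whp*
$$d+cn\le N\le n-cn.$$

**Remark 1.** Without censoring, $N=n-1$ means that $x_i^T\bar\beta=\text{constant}-i$ for all $i$. Then $\bar\beta$ is also the end point of the least squares LASSO path, with an intercept, for the negated ranks. In case (a) this coincidence has limiting probability $e^{-\nu}$.

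## 3. Properties of the Final Model

We begin with the optimality conditions for (2.2).

**Lemma 1.** *Let $p\ge n-1$. For almost every $X$ and every outcome, (2.2) has a unique solution $\bar\beta$. Let $A$ be its support and $S$ its set of tight edges. Then $(DX)_{S,A}$ is square and invertible. There is a vector $v=D^T\mu$, with $\mu$ positive on $S$ and zero elsewhere, such that $(X^Tv)_j=\operatorname{sign}(\bar\beta_j)$ for $j\in A$ and $|(X^Tv)_j|<1$ for $j\notin A$.*

We need the comparison for two different programs, so we state it abstractly. Let $G$ be an $n\times p_0$ matrix of independent standard normal entries, where $n\le p_0\le C_0n$. Call $\Gamma\subset\mathbb R^n\times\mathbb R^n$ a *monotone graph* if it has two properties.

- It is a finite disjoint union of cells $F\times F^\circ$. For each cell there is a subspace $V$ such that $F$ and $F^\circ$ are Borel subsets of translates of $V^\perp$ and $V$, respectively.
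- Any two of its points satisfy $(\eta-\eta')^T(v-v')\le0$.

A *solution* is a pair $(w,v)$ such that $G^Tv$ is a subgradient of $\|\cdot\|_1$ at $w$, and $(Gw,v)$ lies in a cell for which $\dim V$ equals the number $m$ of nonzero components of $w$. Define

$$\sigma=\|w\|,\qquad r=1/\|v\|,\qquad \rho=r\|w\|_1/\sigma,$$

and define $a,b>0$ by $a-b=\rho$ and $ab=m$. The solution is *regular* if

$$m\ge n/C_0,\qquad 1/C_0\le r\le C_0,\qquad 1\le\sigma\le n^2,\qquad \|Gw\|\le C_0\sqrt n\,\sigma.$$

Since $\|w\|_1=v^TGw$, regularity gives $\rho\le C_0\sqrt n$. Hence $a$ and $b$ are of exact order $\sqrt n$.

Round $\sigma,r,a,b$ down to the grid $\{e^{k/n}:k\in\mathbb Z\}$, and call the result $\vartheta=(\tilde\sigma,\tilde r,\tilde a,\tilde b)$ the *label* of the solution. Regular solutions have $O(n^5)$ possible labels. Finally put

$$\hat g=Gw/\tilde\sigma-\tilde a\tilde r\,v.\tag{3.1}$$

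Below, $g\in\mathbb R^n$ and $\xi\in\mathbb R^{p_0}$ are standard normal vectors, and $s_r(\xi)$ has components $\operatorname{sign}(\xi_j)(|\xi_j|-r)_+$.

**Lemma 2.** *There is a constant $C$, depending only on $C_0$, such that the following holds for large $n$. For every monotone graph, every label $\vartheta$, every Borel set $\mathcal B$, and every Borel set $\mathcal C$ invariant under positive scaling,*

$$\Pr(\text{some regular solution has label }\vartheta,\ \hat g\in\mathcal B,\ w\in\mathcal C)\le n^C\Pr(g\in\mathcal B)\Pr\{s_{\tilde r}(\xi)\in\mathcal C\}.$$

Call a family of probabilities *negligible* if it is uniformly $O(n^{-k})$ for every $k$. Lemma 2 lets us treat $\hat g$ as standard normal for any property that fails with negligible probability.

**Lemma 3.** *Let $\Gamma$ be determined by data $\mathcal F$ independent of $G$, and let $(w,v)$ be a solution that is regular whp.*

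(i) *Suppose that sets $\mathcal B_\vartheta$, determined by $\mathcal F$ and the label, have negligible standard normal measure. Then whp $\hat g$ avoids the set corresponding to its label.*

(ii) *The following differences tend to zero in probability:*
$$\frac m{p_0}-M_0(r),\qquad \frac{\|w\|_1}{\sigma\sqrt{p_0}}-\frac{M_1(r)}{M_2(r)^{1/2}},\qquad \frac{a^2}{p_0}-\frac{M_0(r)^2}{M_2(r)}.$$

To apply this under (M), write $X=(Z,G)$ and $\bar\beta=(\alpha^T,w^T)^T$, where $Z$ contains the first $q$ columns and has rows $z_i^T$. Let $\mathcal F$ consist of $Z$ and the outcomes, so that $G$ is standard normal and independent of $\mathcal F$. Put $\zeta=X\bar\beta$ and take $v$ from Lemma 1.

**Lemma 4.** *Under* (M), *$(w,v)$ is whp a regular solution for a monotone graph determined by $\mathcal F$. Moreover, whp,*

$$cn\le\tilde\sigma\le Cn,\qquad\|\alpha\|\le Cn,\qquad\|\zeta\|\le Cn^{3/2},$$
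$$\zeta=Z\alpha+\tilde\sigma\hat g+\tau v,\qquad 0<\tau\le Cn^{3/2}.\tag{3.2}$$

*In particular, $\zeta$ is the Euclidean projection of $Z\alpha+\tilde\sigma\hat g$ onto $K$.*

Define $y$ by $y_j=y_{\pi(j)}-1$, with $y_j=0$ when no failure precedes $j$. Then $Dy=\mathbf 1$ and $|y_j|\le n$. Let $\Pi$ denote isotonic regression on our tree, that is, projection onto $\{\theta:D\theta\ge0\}$. Lemma 4 says that

$$\zeta-y=\Pi(Z\alpha+\tilde\sigma\hat g-y).\tag{3.3}$$

The slack edges are exactly the jumps of this isotonic regression. The *blocks* of an isotonic fit are the connected components left after its jumps are removed.

For a chain with monotone mean, Meyer and Woodroofe (2000) bounded the expected number of blocks through Stein's identity. We need a tail bound, on a tree, for an arbitrary mean.

**Lemma 5.** *For each $R$ there is a constant $C_R$ with the following property. For every outcome and every fixed $f$ with $\sum_if_i^4\le Rn$, the blocks $B$ of $\Pi(f+g)$ satisfy*
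$$\sum_B\frac{|B\cap\mathcal E|}{|B|}\le C_Rn^{1/3}$$
*except with negligible probability.*

**Lemma 6.** *Under* (M), *whp at most $Cn^{2/3}$ edges between failures are slack. Without censoring the bound is $Cn^{1/3}$.*

For a matching lower bound, note that the term $-y$ in (3.3) increases with the failure time, which favors pooling. A signal contributes a decreasing trend through $Z\alpha$. This trend dominates among the longest survivors, however weak the signal is.

**Lemma 7.** *Under* (M), *with no censoring and $\beta^*\neq0$, whp at least $cn^{1/3}$ edges are slack.*

## 4. Numerical Examples

**Example 1.** Three subjects fail in order, with covariates $(3,-1/2)$, $(2,-1)$ and $(0,0)$. The constraints of (2.2) are $\beta_1+\beta_2/2\ge1$ and $2\beta_1-\beta_2\ge1$. The solution is $\bar\beta=(1,0)^T$, with $\mu=(1,0)^T$. The second edge is slack, and the CoxLASSO path ends with one predictor. Fitting the ranks exactly takes both predictors, with coefficients $(3/4,1/2)$.

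**Example 2.** The table evaluates (2.3). Its entries are limits from Theorem 2(a) and involve no simulation.

| $\kappa$ | $\omega$ | Poisson mean $\nu$ | $\lim\Pr(N=n-1)$ |
|---|---|---|---|
| 1.25 | 0.81 | 0.65 | 0.52 |
| 2 | 1.42 | 0.18 | 0.83 |
| 5 | 2.15 | 0.03 | 0.97 |

By Theorem 2(b), any fixed nonzero signal changes every entry of the last column to zero.

## 5. Discussion

The familiar bound on the size of a LASSO model is attained in Cox's model, up to a bounded error, only when both signal and censoring are absent. The number of failures is not an upper bound: under censoring, the final model exceeds it by a positive fraction of the sample.

Our results let $\lambda\to0$ before $n\to\infty$, and they use independent Gaussian predictors with a fixed number of true effects. We have not identified limiting constants in parts (b) and (c) of Theorem 2. Nor do we treat Wu's unmodified CoxLAR path, which need not minimize (2.1). Lemma 2 does not involve survival data and may be useful for other one-norm programs with polyhedral constraints.

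## Appendix

**Proof of Lemma 1.** There are finitely many labellings and matrices $D$, and each map $X\mapsto B=DX$ is onto. So, outside one null set, the following hold for every outcome.

- Every square submatrix of $B$ is invertible.
- No submatrix with more rows than columns has $\mathbf 1$ in its column space.
- No submatrix with more columns than rows has a vector of signs $\pm1$ in its row space.

The first property makes (2.2) feasible. Take any optimal $\bar\beta$ and any dual optimal $\mu\ge0$. Then $B^T\mu$ is a subgradient of the one-norm at $\bar\beta$, and the support $S'$ of $\mu$ is contained in $S$. Put $A'=\{j:|(B^T\mu)_j|=1\}$, so that $A\subset A'$. The other two properties give

$$|S|\le|A|\le|A'|\le|S'|\le|S|.$$

Hence $A=A'$ and $S=S'$. For fixed $\mu$, these sets and the equation $B_{S,A}\bar\beta_A=\mathbf 1$ determine $\bar\beta$, which is therefore unique. ∎

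**Proof of Lemma 2.** Fix a cell, a support $A$ of size $m=\dim V$, and signs on $A$. After changing signs of columns we may take these signs to be positive. We write $w$ for $w_A$. Let $U$ be an orthonormal basis matrix of $V$, and put $H=U^TG_A$. A solution satisfies

$$G_A^Tv=\mathbf 1,\qquad G_Aw=\eta,\tag{A.1}$$

with $v$ and $\eta$ in the prescribed translates of $V$ and $V^\perp$. As $H$ is almost surely invertible, (A.1) determines $(w,\eta,v)$. It also implies $\mathbf 1^Tw=\eta^Tv$.

*Step 1: the density of $(w_1,\dots,w_{m-1},\eta,v)$.* We use the Kac–Rice formula (Azaïs and Wschebor (2009), Theorem 6.4) in the following case. Let $\mathcal Y:\mathbb R^k\to\mathbb R^k$ be an affine map whose coefficients are affine in a Gaussian matrix $G$. Suppose its derivative $\mathcal Y'$ is almost surely invertible, and $\mathcal Y(x)$ has a density $p_x$ for $x$ in an open set $O$. Then its zero $\hat x$ satisfies

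$$E\{f(\hat x,G)1_O(\hat x)\}=\int_OE\{f(x,G)|\det\mathcal Y'|\mid\mathcal Y(x)=0\}\,p_x(0)\,dx.$$

Both sides define measures, so the identity extends from bounded continuous $f$ to Borel $f\ge0$.

Apply this first to $v\mapsto G_A^Tv-\mathbf 1$ on $v\ne0$. The Jacobian is $|\det H|$, and the density at zero is $r^m\phi(r)^m$.

Next condition on $G_A^Tv=\mathbf 1$. The matrix $H$ remains almost surely invertible, because the hyperplane $\{x:x^Tv=1\}$ spans $\mathbb R^n$. Apply the formula to $(w,\eta)\mapsto G_Aw-\eta$, restricted to $\mathbf 1^Tw=\eta^Tv$ and $w>0$. This map takes values in $v^\perp$, where its covariance is $\sigma^2I$.

Without the restriction, the map has Jacobian $|\det H|$, as the decomposition $V\oplus V^\perp$ shows. Its component along $v/\|v\|$ is $r(\mathbf 1^Tw-\eta^Tv)$. The restricted map therefore has Jacobian $|\det H|/r$ in the coordinates $(w_1,\dots,w_{m-1},\eta)$.

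Each column outside $A$ independently satisfies the subgradient inequality with probability $2\Phi(r)-1$. Including these factors, the density to be integrated is

$$\frac{r^{m-1}\phi(r)^m\{2\Phi(r)-1\}^{p_0-m}}{(2\pi\sigma^2)^{(n-1)/2}}\exp\Big(-\frac{\|\eta\|^2}{2\sigma^2}+\frac{\rho^2}2\Big)\,E\{(\det H)^2\mid\text{(A.1)}\}.\tag{A.2}$$

*Step 2: the determinant.* Let $P_v^\perp$ and $P_w^\perp$ project onto the orthogonal complements of $v$ and $w$. Given (A.1), $G_A$ is distributed as $\bar G+P_v^\perp WP_w^\perp$, where $W$ is standard normal and

$$\bar G=r^2v\mathbf 1^T+P_v^\perp\eta w^T/\sigma^2.$$

This matrix has rank at most two, and regularity gives $\|\bar G\|_F^2\le Cn$.

The matrix $W$ is recovered from $P_v^\perp WP_w^\perp$ by adding two independent centered matrices, of the forms $vu_1^T$ and $u_2w^T$. A determinant is affine in each of $u_1$ and $u_2$. By Jensen's inequality, the expectation in (A.2) is therefore at most $E\det(U^T\bar G+U^TW)^2$. If $s_1,s_2$ are the two largest singular values of $U^T\bar G$, rotation invariance and expansion of the determinant show that this equals

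$$m!+(m-1)!\,(s_1^2+s_2^2)+(m-2)!\,s_1^2s_2^2\le n^C(m/e)^m.$$

*Step 3: factorization.* With $\phi_n$ the standard normal density on $\mathbb R^n$, define

$$f_1(\eta,v)=(ar)^m\sigma^{-(n-m)}\phi_n(\eta/\sigma-arv),$$
$$f_2(w)=\{2\Phi(r)-1\}^{p_0-m}(b/\sigma)^m\prod_{j\in A}\phi(r+bw_j/\sigma).$$

We have $\|\eta/\sigma-arv\|^2=\|\eta\|^2/\sigma^2-2a\rho+a^2$. The product in $f_2$ equals $\phi(r)^m\exp(-b\rho-b^2/2)$. Also

$$(a-b)\rho-(a^2+b^2)/2=\rho^2/2-m,\qquad (ab)^m=m^m.$$

By Step 2, (A.2) is thus at most $n^Cf_1f_2$ at regular points.

Now replace $\sigma,r,a,b$ in $f_1$ and $f_2$ by the fixed values in the label. Each changes by a factor $1+O(1/n)$. The vectors $\eta/\sigma$, $arv$, $r\mathbf 1$ and $bw/\sigma$ have norm $O(\sqrt n)$, so $\log(f_1f_2)$ changes by $O(1)$. From here on, $f_1$ and $f_2$ have these fixed parameters.

*Step 4: integration.* For fixed $(\eta,v)$, we must integrate $f_2$ over the positive $w\in\mathcal C$ with $\|w\|\le2\tilde\sigma$ and $\mathbf 1^Tw=\ell$, where $\ell=\eta^Tv\ge1$. For $1\le t\le1+1/n$, the map $w\mapsto tw$ sends this set into the slice $\mathbf 1^Tw=t\ell$. It preserves $\mathcal C$, has Jacobian $t^{m-1}\ge1$, and satisfies $f_2(tw)\ge cf_2(w)$. Averaging over $t$ bounds the slice integral by

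$$Cn\int_{w>0,\ w\in\mathcal C}f_2(w)\,dw.$$

Substituting $u=\tilde bw/\tilde\sigma$ shows that the last integral is the probability that $s_{\tilde r}(\xi)$ lies in $\mathcal C$ and has the given support and signs. Its sum over supports and signs is at most $\Pr\{s_{\tilde r}(\xi)\in\mathcal C\}$.

Finally, the map $(\eta,v)\mapsto\eta/\tilde\sigma-\tilde a\tilde rv$ is one-to-one on $\Gamma$, by monotonicity. On each cell its Jacobian is $(\tilde a\tilde r)^m\tilde\sigma^{-(n-m)}$. Hence the integrals of $f_1$ over $\{\hat g\in\mathcal B\}$, summed over all cells, total at most $\Pr(g\in\mathcal B)$. ∎

**Proof of Lemma 3.** For (i), condition on $\mathcal F$ and sum Lemma 2 over the $O(n^5)$ labels.

For (ii), consider the proportion of nonzero components of $s_{\tilde r}(\xi)$ and its first two empirical absolute moments. Except with negligible probability, they are within $n^{-1/4}$ of $M_0(\tilde r)$, $M_1(\tilde r)$ and $M_2(\tilde r)$. The first two assertions concern scale-invariant properties of $w$, so they follow from Lemma 2.

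They give $ab/p_0=M_0+o_P(1)$ and $(a-b)/\sqrt{p_0}=rM_1/\sqrt{M_2}+o_P(1)$. Integration by parts gives $M_0=M_2+rM_1$. Solving for $a$ yields $a/\sqrt{p_0}=M_0/\sqrt{M_2}+o_P(1)$. ∎

**Proof of Lemma 4.** Take a set $S$ of edges, a set $J\subset\{1,\dots,q\}$ such that $D_SZ_J$ has full column rank, and signs $s$ on $J$. Define a cell by

$$F=\{\zeta'-Z_J\alpha':\ \zeta'\in K,\ D_S\zeta'=\mathbf 1,\ s_j\alpha_j'\ge0\text{ for }j\in J\},$$
$$F^\circ=\{v'=D_S^T\mu':\ \mu'>0,\ Z_J^Tv'=s,\ |(Z^Tv')_j|<1\text{ for }j\notin J\}.$$

The associated subspace is $V=\operatorname{row}(D_S)\cap\operatorname{col}(Z_J)^\perp$, of dimension $|S|-|J|$. The cells are disjoint because $v'$ determines $(S,J,s)$.

In each cell, $-v'$ is an outer normal to $K$ at $\zeta'$, and $Z^Tv'$ is a subgradient of the one-norm at $\alpha'$ padded with zeros. Normal cones and subdifferentials are monotone, so the union of the cells is a monotone graph. By Lemma 1, $(w,v)$ is a solution, with $J$ the support of $\alpha$.

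All remaining statements hold whp. Since $\kappa>1$, the $n$ singular values of $G$ lie between $c\sqrt n$ and $C\sqrt n$. The minimum Euclidean norm solution of $Gw'=y$ gives a feasible point of (2.2), so

$$\sigma\le\|\bar\beta\|_1\le Cn^{3/2}.\tag{A.3}$$

Also $\|G^Tv\|\le\sqrt p$ gives $r\ge c$.

Choose three successive time intervals in which failures have positive probability of being observed. Fix $s\in\{\pm1\}^q$. By the law of large numbers there are at least $cn$ failures of each of the following kinds:

- in the first interval, with $s_kz_{ik}\le-1$ for all $k$;
- in the second interval;
- in the third interval, with $s_kz_{jk}\ge1$ for all $k$.

Using only $\mathcal F$ and $s$, match the first and third kinds into $\ell\ge cn$ disjoint pairs $(i,j)$. When $s$ agrees with the signs of $\alpha$, the vector $\eta=Gw=\zeta-Z\alpha$ satisfies

$$\eta_i-\eta_j\ge cn+2\|\alpha\|_1\quad\text{for every pair}.\tag{A.4}$$

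As $\|\eta\|\le C\sqrt n\sigma$, it follows that $\sigma\ge c(n+\|\alpha\|_1)$.

Fix $k$ columns of $G$. By the theorem of Wendel (1962), the probability that some combination of them makes all $\ell$ differences positive is $2^{1-\ell}\sum_{i<k}\binom{\ell-1}i$. For $k=\lfloor\epsilon n\rfloor$ with $\epsilon$ small, this tends to zero even after multiplication by $2^q\binom pk$. So (A.4) forces $m>\epsilon n$. Then $\sqrt m\le\|G^Tv\|\le C\sqrt n/r$ gives $r\le C$, and the solution is regular.

Lemma 3(ii) and (A.3) now give $\sigma\le C\|w\|_1/\sqrt n\le Cn$. The bounds on $\alpha$ and $\zeta$ follow. Equation (3.2) is (3.1) with $\tau=\tilde\sigma\tilde a\tilde r$. It identifies $\zeta$ as the stated projection, because $-v$ is an outer normal to $K$ at $\zeta$. ∎

**Proof of Lemma 5.** Condition on the components of $g$ outside $\mathcal E$. Except with negligible probability, their fourth powers sum to at most $4n$. Regard the fit as a function $\theta(x)$ of $x=g_{\mathcal E}$, and put $u=\theta(0)_{\mathcal E}$ and $\Delta(x)=\theta(x)_{\mathcal E}-u$.

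An isotonic fit averages its data over blocks. Jensen's inequality therefore gives $\sum u_i^4\le Cn$.

Since $\Pi$ is a projection onto a convex set,

$$(x-x')^T\{\Delta(x)-\Delta(x')\}\ge\|\Delta(x)-\Delta(x')\|^2.\tag{A.5}$$

So the piecewise affine map $x\mapsto x+\Delta(x)$ is one-to-one. Almost everywhere, the derivative $J$ of $\Delta$ is the $\mathcal E\times\mathcal E$ submatrix of the block-averaging matrix. Its nonzero eigenvalues are the nonzero ratios $|B\cap\mathcal E|/|B|$. Thus we must bound $\operatorname{tr}J$, and $\det(I+J)\ge2^{\operatorname{tr}J}$. A change of variables in the normal density gives

$$E\big[2^{\operatorname{tr}J}\exp(-x^T\Delta-\|\Delta\|^2/2)\big]\le1.\tag{A.6}$$

Define
$$Q(x)=\sup\{x^T(\theta-u)-\|\theta-u\|^2/2:\ \theta\in\mathbb R^d\text{ nonincreasing}\}.$$
By (A.5), $\|\Delta\|^2\le x^T\Delta$, and hence $x^T\Delta+\|\Delta\|^2/2\le3Q$. Markov's inequality and (A.6) show that, except with probability $\exp(-n^{1/3})$,

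$$(\log2)\operatorname{tr}J\le3Q+n^{1/3}.$$

To bound $Q$ we use an estimate of Chatterjee (2014), in the form that underlies Corollary 3.3 of Bellec (2018). There is an absolute constant $c_0\ge1$ such that, if $u'\in\mathbb R^\ell$ is nonincreasing with range $R'$ and $t=c_0(1+R')^{1/3}\ell^{1/6}$, then

$$W=\sup\{x^T(\theta-u'):\theta\text{ nonincreasing},\ \|\theta-u'\|\le t\}$$

satisfies $EW\le t^2/2$ for standard normal $x$. By convexity, the analogue of $Q$ for $u'$ is at most $W+W^2/(2t^2)$. Since $\operatorname{var}W\le t^2$, its mean is at most $2t^2$.

Split the failures into intervals on which their rank, counted from the nearer end, lies in $[2^j,2^{j+1})$. Monotonicity and $\sum u_i^4\le Cn$ give $|u_i|\le C(n/2^j)^{1/4}$ on such an interval. Dropping the order constraints between intervals yields

$$EQ\le C\sum_{2^j\le n}(n/2^j)^{1/6}\,2^{j/3}\le Cn^{1/3}.$$

The gradient of $Q$ is the maximizing $\theta-u$, whose squared norm is at most $2Q$. So $(2Q)^{1/2}$ is 1-Lipschitz. Gaussian concentration gives $Q\le Cn^{1/3}$ except with negligible probability. ∎

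**Proof of Lemma 6.** We first show that adding a nonincreasing sequence to the data preserves every jump between failures. An edge is a jump exactly when the fit computed without its constraint satisfies that constraint strictly. Removing an edge $(\pi(j),j)$ with $j\in\mathcal E$ separates the subjects before $j$ from the rest. On each part, isotonic regression is order preserving and commutes with adding constants (Robertson, Wright, and Dykstra (1988), Chapter 1). The addition therefore raises the fit at $\pi(j)$ at least as much as the fit at $j$.

Now round $\alpha$ to a point $\alpha_0$ of the lattice $n^{-1}\mathbb Z^q$. By Lemma 4, whp $\alpha_0$ lies in a fixed set of polynomial size. Whp $\sum\|z_i\|^4\le Cn$, and then $|z_i^T(\alpha_0-\alpha)|\le1/2$ for all $i$. Put

$$f_i=(z_i^T\alpha_0-y_i-i)/\tilde\sigma.$$

Then $\sum f_i^4\le Cn$, and $f-(Z\alpha-y)/\tilde\sigma$ is nonincreasing. By (3.3), every slack edge between failures is a jump of $\Pi(f+\hat g)$.

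Lemma 5 holds simultaneously for all the lattice points, except with negligible probability. By Lemma 3(i), its conclusion holds whp for $\Pi(f+\hat g)$. Without censoring, the sum in Lemma 5 is the number of blocks. In general, if $k$ blocks meet $\mathcal E$, the Cauchy–Schwarz inequality over those blocks gives $k^2\le(\sum|B|)(\sum|B|^{-1})\le Cn^{4/3}$. ∎

**Proof of Lemma 7.** Here $y_i=1-i$. Let $b_*=\|\beta^*\|$, and let $e\in\mathbb R^q$ be the unit vector in the direction of the signal. Let $F_T$ be the marginal distribution function of $T$. Put $U_i=F_T(Y_i)$ and $\psi(u)=E\{e^Tz\mid F_T(T)=u\}$.

Given $\int_0^Th_0=s$, the variable $e^Tz$ has density proportional to $\exp\{b_*t-s\exp(b_*t)-t^2/2\}$ at $t$. The part of $z$ orthogonal to $e$ is independent and standard normal. The correspondence between $s$ and $u$ is smooth with positive derivative, so $\psi$ is smooth and strictly decreasing on $(0,1)$. Integration by parts and Jensen's inequality give $b_*s\exp(b_*\psi)\le b_*-\psi$. Hence $\psi(u)\to-\infty$ as $u\to1$.

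The function $\Psi(u)=\int_0^u\psi$ is positive on $(0,1)$ and vanishes at both ends. The uniform law of large numbers gives

$$\max_k\Big\|n^{-1}\sum_{i\le k}z_i-\Psi(k/n)e\Big\|=o_P(1).\tag{A.7}$$

By Lemma 3(i), whp $\|Z^T\hat g\|$ and all partial sums of $\hat g$ are $O(n^{3/4})$. The remaining statements hold whp.

*Step 1: $e^T\alpha\ge cn$.* Multiply (3.2) by $e^TZ^T$. Since $Z^TZ/n\to I$ and $\|Z^Tv\|_\infty\le1$,

$$e^T\alpha/n=n^{-2}\sum_i(e^Tz_i)\zeta_i+o_P(1).$$

Truncate $\zeta$ at $\pm Rn$. This affects at most $Cn/R^2$ components, all at the ends of the sequence. Two applications of the Cauchy–Schwarz inequality, with $\sum\|z_i\|^4\le Cn$, show that the sum changes by at most $Cn^2/\sqrt R$.

For large $R$, the truncated sequence is nonincreasing and drops by at least one at every step in the middle half. Summation by parts and (A.7) give

$$e^T\alpha/n\ge\int_{1/4}^{3/4}\Psi-C/\sqrt R-o_P(1).$$

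The claim follows by fixing $R$ large.

*Step 2: the fit has a substantial total drop.* Put $f=(Z\alpha+\tilde\sigma\hat g-y)/n$ and $\theta=\Pi(f)=(\zeta-y)/n$. As $\theta$ is nonincreasing and $\|\theta\|\le C\sqrt n$, we have $\theta_{\lfloor n/2\rfloor}\ge-C$.

Use the formula $\theta_k=\min_{i\le k}\max_{j\ge k}\operatorname{mean}(f_i,\dots,f_j)$ at $k_*=\lfloor(1-\epsilon)n\rfloor$, with $i=\lfloor(1-2\epsilon)n\rfloor$. For small $\epsilon$, Step 1 and (A.7) give

$$\theta_{k_*}\le c\psi(1-2\epsilon)+1+o_P(1).$$

We may therefore fix $\epsilon$ so that $\theta_{\lfloor n/2\rfloor}-\theta_{k_*}\ge1$.

*Step 3: the drop is spread over many jumps.* Put $\ell=\lceil n^{2/3}\rceil$. Cover the indices from $\lfloor n/2\rfloor$ to $k_*$ by at most $n^{1/3}$ consecutive windows of length $\ell$. Let $\delta^{(j)}$ be the sum of $\theta_k-\theta_{k+1}$ over the $j$th window.

Extend each window by $\ell$ indices on both sides. Put $\varepsilon_i=z_i-\psi(U_i)e$. Let $W_j$ be the largest norm of a partial sum of the vectors $(\varepsilon_i,\hat g_i)$ within the $j$th extended window.

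By (3.2), the partial sums of $\theta-f$ are $\tau/n$ times the multipliers $\mu$. They are nonnegative and vanish at slack edges. Suppose $(k_1,k_1+1)$ and $(k_2,k_2+1)$ are the first and last slack edges of window $j$. Then

$$\delta^{(j)}=\theta_{k_1}-\theta_{k_2+1}\le\operatorname{mean}(f_{k_1-\ell+1},\dots,f_{k_1})-\operatorname{mean}(f_{k_2+1},\dots,f_{k_2+\ell}).$$

Now $\max_i|U_i-i/n|=O_P(n^{-1/2})$, and $\psi$ is Lipschitz on $[1/4,1-\epsilon/2]$. It follows that

$$\delta^{(j)}\le C(\ell/n+W_j/\ell).\tag{A.8}$$

We claim that $\sum W_j^2\le Cn$, treating its two parts separately. Given the $U_i$, the $\varepsilon_i$ in these windows are independent and centered, with bounded fourth moments. Doob's inequality bounds the second and fourth moments of their maximal partial sums by $C\ell$ and $C\ell^2$. Each extended window meets at most four others, so Chebyshev's inequality proves the claim for this part.

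For a standard normal vector, the square root of the corresponding sum has mean $O(\sqrt n)$ and is $3\sqrt\ell$-Lipschitz. It exceeds $C\sqrt n$ with probability at most $\exp(-cn^{1/3})$. Lemma 3(i) transfers the bound to $\hat g$.

By (A.8), $\sum_j(\delta^{(j)})^2\le Cn^{-1/3}$, while Step 2 gives $\sum_j\delta^{(j)}\ge1$. By the Cauchy–Schwarz inequality, at least $cn^{1/3}$ windows contain a slack edge. ∎

**Proof of Theorem 1.** Uniqueness and the count come from Lemma 1. Write $\Lambda=\log(1/\lambda)$ and $\beta=\beta(\lambda,\gamma)$.

For $i\in\mathcal E$ and $j>i$, summing the constraints along the tree gives $(x_i-x_j)^T\bar\beta\ge1$. Equality holds only if $(i,j)$ is a tight edge. Hence $L(\Lambda\bar\beta)\le n^2\lambda$, and the value of (2.1) at $\Lambda\bar\beta$ is $\lambda\Lambda\{\|\bar\beta\|_1+o(1)\}$.

Since $L\ge0$, this gives $\|\beta\|_1/\Lambda\le\|\bar\beta\|_1+o(1)$ and $L(\beta)=O(\lambda\Lambda)$. The second bound implies $(x_i-x_j)^T\beta\ge\Lambda-\log\Lambda-O(1)$ for all these pairs. Every limit point of $\beta/\Lambda$ therefore solves (2.2), so $\beta/\Lambda\to\bar\beta$.

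Optimality in (2.1) says that

$$\lambda^{-1}\sum_{i\in\mathcal E}\sum_{j>i}p_{ij}(x_i-x_j)-\gamma\beta/\lambda\tag{A.9}$$

is a subgradient of the one-norm at $\beta$, where $0\le p_{ij}\le\exp\{(x_j-x_i)^T\beta\}$. Unless $(i,j)$ is a tight edge, $p_{ij}/\lambda\to0$. Also $\gamma\beta/\lambda\to0$. So (A.9) has the form $(D_SX)^T\mu'+o(1)$.

On $A$ it eventually equals $\operatorname{sign}(\bar\beta_A)$. Invertibility of $(DX)_{S,A}$ then gives $\mu'\to\mu_S$. By Lemma 1, the components of (A.9) outside $A$ are eventually less than one in absolute value. The corresponding coefficients are therefore zero. ∎

**Proof of Theorem 2.** Without censoring, $n-1-N$ is the number of slack edges. Part (b) thus follows from Lemmas 6 and 7.

*Part (a).* Now all of $X$ is independent of the outcomes. Fix lists of positive integers $k_1,\dots,k_I$ and $l_1,\dots,l_J$, either of which may be empty. Cut off blocks of sizes $k_1,\dots,k_I$ starting from the first subject, and of sizes $l_1,\dots,l_J$ starting from the last. This leaves a central block of size $n'=n-O(1)$. Let $S$ be the set of edges within blocks. We find the limiting probability that $S$ is the set of tight edges.

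Let $V$ be the space of vectors with zero sum on each block, let $P$ be the projection onto $V$, and put $y_S=Py$. Then $m=\dim V=n-O(1)$ and $\|y_S\|^2\sim n^3/12$. Consider the program

$$\min\|w\|_1\quad\text{subject to}\quad PXw=y_S.\tag{A.10}$$

By the genericity properties in the proof of Lemma 1, it almost surely has unique primal and dual solutions $w$ and $v\in V$, and $w$ has $m$ nonzero components.

Identify $V$ with $\mathbb R^m$. Then $(w,v)$ is a solution for the one-cell graph $\{y_S\}\times V$. The singular value bounds used for Lemma 4 give $c\le r\le C$ and $cn\le\sigma\le Cn^{3/2}$ whp, so this solution is regular whp.

Lemma 3 gives, in probability, $r\to r_\kappa$, $a^2/n\to M_0(r_\kappa)/M_2(r_\kappa)$ and $\|\hat g\|^2/n\to1$. It also gives $\hat g^Ty_S=o_P(\sqrt n\|y_S\|)$. Take squared norms in

$$\tilde a\tilde r\,v=y_S/\tilde\sigma-\hat g.\tag{A.11}$$

This shows that $n^2/(12\sigma^2)\to M_0/M_2-1=r_\kappa M_1/M_2$. Equivalently,

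$$n/(2\sigma)\to\omega\quad\text{in probability}.\tag{A.12}$$

By (A.11), $v$ is a positive multiple of $y_S-\sigma_1\sqrt n\,u$, where $u$ is a unit vector in $V\cap y_S^\perp$ and $\sigma_1/\sigma\to1$ in probability. Rotations of $V$ that fix $y_S$ preserve the law of $PX$, so $u$ is uniformly distributed. Moreover, $(I_n-P)Xw/\sigma$ is standard normal on $V^\perp$ and independent of $PX$.

Adjoin an independent chi-distributed length for $u$ and an independent normal component along $y_S$. This produces an exactly standard normal $g\in\mathbb R^n$ such that, whp,

$$Xw=y_S+\sigma(I_n-P)g,\qquad v\text{ is a positive multiple of }y_S-\sigma_2Pg,$$

where $\sigma_2/\sigma\to1$ in probability.

The vector $w$ solves (2.2) with tight set $S$ if two conditions hold. The constraints between blocks must be strict, and the proper partial sums of $v$ within each block must be positive, since these sums are the multipliers. We examine the conditions in three groups.

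1. *Between blocks.* On a short block, $Xw/\sigma$ is the block mean of $g$ plus $o_P(1)$. At the two ends of the central block it is $\pm\omega+o_P(1)$, by (A.12). In the limit, the means of the early blocks must satisfy $\bar g_1>\dots>\bar g_I>\omega$. The late blocks must satisfy the mirror image of this condition.

2. *Within a short block of size $k$.* In the limit, the proper centered partial sums of $g$ must all be negative. Almost surely exactly one cyclic shift of the block has this property. It therefore has probability $1/k$, and it is independent of the block mean.

3. *Within the central block.* Let $\bar g=o_P(1)$ be its mean. For $k\le n'/2$, the mean of its first $k$ entries must be below $\bar g+(n'-k)/(2\sigma_2)$, with the mirror condition at the other end. This bound tends to $\omega$ for fixed $k$, and whp exceeds $\omega/3$ for all these $k$. By the strong law, the probability of a violation at some $k>k_0$ vanishes when $n\to\infty$ and then $k_0\to\infty$. So the two ends contribute independent conditions in the limit. For a random walk $S_k$, the Sparre Andersen–Spitzer formula states that $\Pr(S_k\le0\text{ for all }k)=\exp\{-\sum_k\Pr(S_k>0)/k\}$ (Feller (1971), Section XII.7). With steps $g_i-\omega$, each end contributes $e^{-\nu/2}$.

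Consequently,

$$\liminf_{n\to\infty}\Pr(\text{the tight set is }S)\ge e^{-\nu}\,\chi(k_1,\dots,k_I)\,\chi(l_1,\dots,l_J),\tag{A.13}$$

where $\chi(k_1,\dots,k_I)=\Pr(\bar g_1>\dots>\bar g_I>\omega)/\prod_ik_i$, with independent $\bar g_i\sim N(0,1/k_i)$. For an empty list, $\chi=1$.

These are the weights that occur for concave majorants of random walks; see Abramson and Pitman (2011). The nonatomic measure $\sum_kk^{-1}N(0,1/k)$ gives mass $\nu/2$ to $(\omega,\infty)$. By symmetry, the sum of $\chi$ over all lists of length $I$ is $(\nu/2)^I/I!$.

The right sides of (A.13) therefore sum to one. Any finite collection of distinct pairs of lists gives disjoint events for large $n$. Hence (A.13) holds as an equality of limits, and no probability escapes to other configurations. The slack edges thus stay within $O_P(1)$ places of the ends. Their number $I+J$ converges to a sum of two independent Poisson$(\nu/2)$ variables.

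*Part (c).* Choose $0<t_1\le t_2<\infty$ with $\Pr(t_1\le T^c\le t_2)>0$ and $\Pr(T^c\ge t_2)>0$. If $T^c$ has a finite atom, take both equal to it; otherwise take two quantiles of its finite part. Let $\mathcal J$ be the set of subjects censored in $[t_1,t_2]$ with $\|z_j\|\le1$. Whp $|\mathcal J|\ge cn$, at least $cn$ subjects fail before $t_1$, and at least $cn$ have $Y_i\ge t_2$.

For $j\in\mathcal J$, at least $cn$ components of $\zeta$ therefore lie on each side of $\zeta_{\pi(j)}$. Since $\|\zeta\|\le Cn^{3/2}$, we get $|\zeta_{\pi(j)}|\le Cn$.

As $j$ is a leaf, (3.2) reads $\zeta_j=z_j^T\alpha+\tilde\sigma\hat g_j-\tau\mu_j$. If its edge is slack, then $\mu_j=0$ and $z_j^T\alpha+\tilde\sigma\hat g_j<\zeta_{\pi(j)}-1$. If its edge is tight, the reverse inequality holds. By Lemma 4, there is a constant $R$ such that $\hat g_j>R$ forces a tight edge and $\hat g_j<-R$ forces a slack one.

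For a standard normal vector, each of these inequalities holds for at least $cn$ members of $\mathcal J$, except with negligible probability. By Lemma 3(i), the same is true whp for $\hat g$. So at least $cn$ edges are slack, and at least $cn$ edges to censored subjects are tight. By Lemma 6, at least $d-1-Cn^{2/3}$ edges between failures are tight as well. Since $N$ is the number of tight edges, both bounds follow. ∎
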